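# Decision Trees: A Counting Proof of the Optimality of Impurity-Based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiat and Pechyony proved that splitting on a variable of maximal purity gain, under the uniform distribution, yields a decision tree of minimal size and height for every read-once DNF and every boolean linear threshold function. We give a short proof by counting. It compares no two trees directly and needs no case analysis of ties. Instead, the minimal true points and maximal false points of the function give a lower bound on the size of every tree, and the algorithm meets this bound. The optimal height is the number of relevant variables. We also deduce the corresponding results for noise-free and noisy random examples.

## 1 Introduction

Algorithms such as CART and C4.5 grow a decision tree from the root, each time testing the variable that most reduces an impurity function. Fiat and Pechyony [7] identified two classes of functions on which this greedy rule is optimal. Their main theorem concerns **DTExactPG**, the version of the rule that uses exact probabilities under the uniform distribution.

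Let $f$ be a read-once DNF or a boolean linear threshold function (LTF) of $n$ variables, and let $h$ be the least height of a decision tree representing $f$.

**Theorem 1** *For every impurity function and every way of breaking ties, **DTExactPG** outputs a tree that represents $f$, and no tree representing $f$ has smaller size or smaller height.*

Impurity functions are strictly concave here. The definition in [7] says only "concave", but the proof there uses strictness, and the theorem is false without it (see Section 4).

Our contribution is a simpler proof of Theorem 1. It rests on three observations, which also give the optimal values (Fig. 1).

1. For a read-once DNF with term lengths $k_1\le\dots\le k_m$, every tree has at least $k_1\cdots k_r$ edges that are the $r$-th 0-edge of their path. The greedy tree meets the sum of these bounds.
2. For an LTF, every leaf of the greedy tree contains a minimal true point or a maximal false point. No leaf of any tree contains two such points.
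3. In both classes, every test has an outcome that leaves all other relevant variables relevant.

| Function (made monotone) | Least number of leaves | Least height |
|---|---|---|
| Read-once DNF | $1+k_1+k_1k_2+\dots+k_1\cdots k_m$ | $k_1+\dots+k_m$ |
| Boolean LTF | number of minimal true and maximal false points | number of relevant variables |

**Fig. 1.** The optimal values, all attained by **DTExactPG**.

The two sampling theorems of [7] then follow from one further estimate. In both, $0<\delta\le 1/2$, and the impurity function is the Gini index $4x(1-x)$, the binary entropy, or $2\sqrt{x(1-x)}$. As in [7], CART and C4.5 are modelled by the empirical algorithm **DTApproxPG**.

**Theorem 2** *From $O(2^{9h}\ln^2\frac n\delta)$ uniform noise-free examples, **DTApproxPG** outputs, with probability at least $1-\delta$, a tree for $f$ of minimal size and height.*

**Theorem 3** *After a change in the rule for making leaves, the same holds under classification noise of any constant rate $\eta<1/2$.*

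The bounds in [7] display $1/\delta$ in place of $n/\delta$. Some dependence on $n$ is unavoidable: the functions $x_1,\dots,x_n$ all have $h=1$, and the labels of $M$ given points can single out at most $2^M$ of them.

### 1.1 Previous Work

Fiat and Pechyony [7] reduce purity gain to influence and introduce an auxiliary algorithm for each class. They prove each auxiliary algorithm optimal by rearranging the top of an optimal tree. For LTFs this requires a case analysis of leaf positions. A second induction, through nine types of truth tables, handles variables of equal influence and unequal weight. We keep their reduction to influence and their calculation of the influences of a read-once DNF, and reprove both. The auxiliary algorithms, the rearrangements and the truth tables are not needed.

Blanc, Lange and Tan [2] also prove the reduction to influence, and show that Theorem 1 does not extend to all monotone functions. Brutzkus, Daniely and Malach [4] prove optimality among trees of a given size for conjunctions and two-term read-once DNF. Both papers cite [7] for the optimal size of exact trees, and we know of no other proof of Theorem 1.

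Several of our ingredients are classical.

- Bounding the number of leaves by DNF size plus CNF size is standard (see [9]).
- Monotone functions having a tree with one positive leaf per minimal true point are called tree-shellable by Takenaga, Nakajima and Yajima [11]. For a fixed order of the variables by weight, Lemma 3 is essentially the known shellability of threshold functions, applied to $f$ and its dual (see [3, 5]).
- Lemma 4 is a standard property of Chow parameters (see [5]).
- The lower bound on height is an evasiveness statement. It is folklore for read-once formulas, and Peleg and Wool [10] treat voting systems.
- Counting nodes by the probability of reaching them underlies the game of Beyersdorff, Galesi and Lauria [1]. Dahiya and Mahajan [6] study that game for decision trees and bound the size for DNF with disjoint terms of equal length.

What we believe to be new is the exact count in Lemma 2, and the observation that the extremal-point argument applies directly to the maximal influence rule with arbitrary ties. Our proof of Theorem 1 relies on no cited result.

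### 1.2 Structure of the Paper

Section 2 fixes notation. Section 3 shows that splitting by maximal influence is optimal, and Section 4 deduces Theorem 1. Sections 5 and 6 prove Theorems 2 and 3, using an estimate from Appendix A. Section 7 lists two questions.

## 2 Background

Inputs are uniform on $\{0,1\}^n$, and $p(f)=\Pr[f=1]$. Let $e_i$ be the $i$-th unit vector. The *influence* of $x_i$ is $I_f(i)=\Pr[f(x)\ne f(x\oplus e_i)]$, and $x_i$ is *relevant* if $I_f(i)>0$. A *read-once DNF* is a disjunction of conjunctions of literals in which no variable occurs twice. An *LTF* is the indicator of $\sum_i a_ix_i>t$; using inputs in $\{-1,1\}$ gives the same class. Both classes contain the constants and are closed under fixing variables.

The *size* of a decision tree is its number of nodes, and its *height* is the largest number of tests on a path. We assume that no path tests a variable twice, since removing such tests increases neither quantity. A tree with $N$ inner nodes has $N$ 0-edges, $N+1$ leaves and size $2N+1$, so we may minimize any of these numbers.

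We identify a node $s$ with the subcube of inputs reaching it, and write $f_s$ for the restriction of $f$ to $s$. The *bottom* of $s$ is its point with all untested variables equal to 0, and the *top* is its point with all of them equal to 1.

An *impurity function* is a strictly concave $\phi:[0,1]\to\mathbb R$ with $\phi(x)=\phi(1-x)$ and $\phi(0)=0$. The *purity gain* of $x_i$ for a function $g$ is
$$PG(g,x_i,\phi)=\phi(p(g))-\tfrac12\phi(p(g_{x_i=0}))-\tfrac12\phi(p(g_{x_i=1})).$$
**DTExactPG** makes $s$ a leaf, labelled by the value of $f_s$, if $f_s$ is constant. Otherwise it tests an untested variable of maximal purity gain for $f_s$ and recurses on both sons.

Complementing a variable changes no influence or purity gain, and only swaps sons in a tree. **We therefore assume that $f$ is monotone**: the DNF has no negations, and the weights $a_i$ are nonnegative. For every monotone $g$,
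$$I_g(i)=p(g_{x_i=1})-p(g_{x_i=0}).\tag{1}$$
The *extremal points* of $f$ are its minimal true points and its maximal false points, in the coordinatewise order.

## 3 Building Decision Trees by Maximal Influence

Call a tree representing $f$ *greedy* if, at every inner node $s$, the function $f_s$ is nonconstant and the tested variable has maximal influence on $f_s$. We show that all greedy trees are optimal. This is clear for constant $f$, so assume that $f$ is nonconstant.

**Lemma 1** *In any tree representing $f$, a minimal true point is the bottom of its leaf, and a maximal false point is the top of its leaf. In particular, no leaf contains two extremal points.*

**Proof** The function is constant on each leaf. So the bottom of the leaf of a true point $z$ is a true point $\le z$, and the top of the leaf of a false point $z$ is a false point $\ge z$. $\square$

### 3.1 Read-Once DNF

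**Lemma 2** *Let $f$ be a read-once DNF with term lengths $1\le k_1\le\dots\le k_m$, and let*
$$N(k_1,\dots,k_m)=k_1+k_1k_2+\dots+k_1k_2\cdots k_m .$$
*Every greedy tree has exactly this many inner nodes, and every tree representing $f$ has at least this many.*

**Proof** *Greedy trees.* Flipping a variable $x_i$ from a term of length $k$ changes $f$ exactly when the rest of that term is true and all other terms are false. Hence
$$I_f(i)=2^{1-k}\cdot\frac{\Pr[f=0]}{1-2^{-k}}=\frac{2\Pr[f=0]}{2^k-1}.$$
A greedy tree therefore starts in a shortest term. After the answer 1, whatever remains of that term is the unique shortest term. So the all-ones path tests the $k_1$ variables of this term and ends in a leaf. Each of its $k_1$ inner nodes has as its 0-subtree a greedy tree for the other terms. By induction on $m$, with $N=0$ for the empty DNF, the number of inner nodes is
$$k_1\bigl(1+N(k_2,\dots,k_m)\bigr)=N(k_1,\dots,k_m).$$

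*Arbitrary trees.* For $1\le r\le m$, let $E_r$ be the set of edges that are the $r$-th 0-edge on their path from the root. These sets are disjoint.

Pick one variable from each term, uniformly and independently. Let $z$ be 0 on these $m$ variables and 1 elsewhere. Then $z$ is a maximal false point, so by Lemma 1 its path tests all $m$ of its zeros. Thus the path always uses an edge of $E_r$.

To use a given edge of $E_r$, the point $z$ must vanish on $r$ specified variables. This is impossible unless they lie in $r$ different terms, and then it has probability at most $1/(k_1\cdots k_r)$. Hence $|E_r|\ge k_1\cdots k_r$. Summing over $r$ gives at least $N(k_1,\dots,k_m)$ 0-edges, and so at least that many inner nodes. $\square$

### 3.2 Boolean Linear Threshold Functions

**Lemma 3** *If $f$ is an LTF, every leaf of a greedy tree contains an extremal point. Consequently, no tree representing $f$ has fewer leaves.*

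The proof uses the fact that moving a 1 to a variable of at least the same influence cannot decrease an LTF.

**Lemma 4** *Let $g$ be an LTF with nonnegative weights, let $i\ne j$, and put $D=g_{x_i=1,x_j=0}-g_{x_i=0,x_j=1}$. Then*
$$a_i\ge a_j\ \Longrightarrow\ I_g(i)\ge I_g(j)\ \Longrightarrow\ D\ge0\text{ everywhere}.$$

**Proof** By (1), $I_g(i)-I_g(j)=\mathbb E[D]$, since the inputs with $x_i=x_j$ cancel. If $a_i\ge a_j$, then $D\ge0$ everywhere and all three statements hold. Otherwise $D\le0$ everywhere, and $\mathbb E[D]\ge0$ forces $D=0$. $\square$

**Proof (Lemma 3)** Let $z$ be the bottom of a positive leaf, and let $x_j$ be tested at its parent. The function at the parent is monotone and nonconstant, so the bottom of the parent is a false point. It therefore differs from $z$, which means that $z_j=1$ and $f(z-e_j)=0$.

Any other variable $x_i$ with $z_i=1$ was tested at an earlier node $s$, where $x_j$ was also available. So $I_{f_s}(i)\ge I_{f_s}(j)$. Both $z-e_i$ and $z-e_j$ lie in $s$, and Lemma 4 applied to $f_s$ gives
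$$f(z-e_i)\le f(z-e_j)=0 .$$
Thus $z$ is a minimal true point.

Symmetrically, if $z$ is the top of a negative leaf whose parent tests $x_j$, then $z_j=0$ and $f(z+e_i)\ge f(z+e_j)=1$ whenever $z_i=0$. So $z$ is a maximal false point.

By Lemma 1, any tree representing $f$ needs a separate leaf for each of these points. $\square$

### 3.3 Height

**Lemma 5** *Let $f$ be a read-once DNF or an LTF with $\rho$ relevant variables. Every greedy tree has height at most $\rho$, and every tree representing $f$ has height at least $\rho$.*

**Proof** A greedy tree tests only relevant variables, which gives the first claim.

For the second, let a tree for $f$ test $x_j$ at its root. It suffices to find $b$ such that all relevant variables other than $x_j$ remain relevant in $f_{x_j=b}$. The $b$-subtree then has height at least $\rho-1$, by induction on $n$.

For a read-once DNF, take $b=0$ if $x_j$ is a term by itself, and $b=1$ otherwise. This erases no other variable and creates no empty term.

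For an LTF, let $x_k$ have the least weight among the relevant variables other than $x_j$; if there are none, any $b$ will do. Choose $b$ so that $x_k$ is relevant in $f_{x_j=b}$. The remaining weights are unchanged, so by Lemma 4 each of the other relevant variables has at least the influence of $x_k$ on $f_{x_j=b}$. $\square$

## 4 Optimality of Exact Purity Gain

**Lemma 6** *For a nonconstant monotone $g$, the purity gain of a variable is a strictly increasing function of its influence.*

**Proof** Put $p=p(g)$. The numbers $p(g_{x_i=0})$ and $p(g_{x_i=1})$ have mean $p$, and by (1) they differ by $I_g(i)$. So $PG(g,x_i,\phi)=\psi_p(I_g(i)/2)$, where
$$\psi_p(u)=\phi(p)-\tfrac12\phi(p-u)-\tfrac12\phi(p+u).$$
The function $\psi_p$ is even and strictly convex, so it is strictly increasing for $u\ge0$. $\square$

**Proof (Theorem 1)** By Lemma 6, every output of **DTExactPG** is a greedy tree. Its size is minimal by Lemma 2 or Lemma 3, and its height is minimal by Lemma 5. $\square$

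**Remark.** Requiring strict concavity loses nothing. A concave $\phi$ that is not strictly concave is affine on some interval. Let $f$ be the indicator of $x_1+\dots+x_{n-1}>t$. Binomial point probabilities are $O(n^{-1/2})$, so for large $n$ and suitable $t$ all the numbers $p(f)\pm I_f(i)/2$ lie inside that interval. All gains then vanish, and the algorithm may start with the irrelevant variable $x_n$, which is not optimal. For such $\phi$, the function $\psi_p$ is still nondecreasing for $u\ge0$, so our proof applies if ties are broken in favour of larger influence.

## 5 Optimality of Approximate Purity Gain

Take $M$ independent uniform examples, each label flipped independently with probability $\eta\in[0,1/2)$. Put $\gamma=1-2\eta$ and $\tau=M^{-1/4}$. In a subcube $s$, the label 1 has probability $q(s)=\eta+\gamma\,p(f_s)$; let $\hat q(s)$ be its observed frequency. Write $s_0(i)$ and $s_1(i)$ for the halves of $s$ along an untested variable $x_i$.

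**DTApproxPG** makes $s$ a leaf if all its examples have the same label. Otherwise it splits on a variable maximizing
$$\widehat{PG}(s,x_i)=\phi(\hat q(s))-\sum_{b=0,1}\hat w_b\,\phi\bigl(\hat q(s_b(i))\bigr),$$
where $\hat w_b$ is the fraction of the examples in $s$ that lie in $s_b(i)$.

By Lemma 5, $f$ has exactly $h$ relevant variables. Call a subcube *admissible* if it fixes only relevant variables. The following lemma is proved in Appendix A.

**Lemma 7** *Let $\phi$ be one of the three impurity functions named in Section 1, and let $M\ge C\,2^{9h}\ln^2\frac n\delta$, with $C$ sufficiently large in terms of $\eta$ alone. Then $\tau\le\gamma2^{-h}$, and with probability at least $1-\delta$ the following hold for every admissible $s$.*

1. *The subcube $s$ and all its halves contain examples, and $|\hat q-q|<\tau/2$ on each of them.*
2. *For untested $x_i$ and $x_j$, if $I_{f_s}(i)>I_{f_s}(j)$ then $\widehat{PG}(s,x_i)>\widehat{PG}(s,x_j)$.*

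**Proof (Theorem 2)** Let $\eta=0$, assume the conclusions of Lemma 7, and consider an admissible node $s$. If $f_s$ is constant, $s$ becomes a correctly labelled leaf. Otherwise $s$ contains an admissible subcube on which $f=0$ and another on which $f=1$. Both contain examples, so $s$ is split. By part 2 the chosen variable has maximal influence, and so both sons are admissible. Since the root is admissible, the output is a greedy tree, and Section 3 applies. $\square$

## 6 Noise-Tolerant Learning

Noise multiplies every difference $q(s_1(i))-q(s_0(i))$ by the same factor $\gamma$, so the splitting rule needs no change. We change only the rule for leaves. Make $s$ a leaf, labelled by the majority of its examples, if
$$|\hat q(s_1(i))-\hat q(s_0(i))|\le\tau\quad\text{for every untested }x_i .$$
(Set $\hat q=0$ on subcubes without examples.) This algorithm needs to know neither $h$ nor $\eta$.

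**Proof (Theorem 3)** Assume the conclusions of Lemma 7, and let $s$ be admissible. The true differences are $\gamma I_{f_s}(i)$, and each is estimated with error less than $\tau$. They all vanish if $f_s$ is constant. Otherwise one of them is at least $\gamma2^{1-h}\ge2\tau$. So $s$ becomes a leaf exactly when $f_s$ is constant.

At such a leaf, $q(s)=\frac12\pm\frac\gamma2$ is estimated with error less than $\gamma/2$, so the majority label is correct. At every other admissible node, part 2 gives a split of maximal influence. The output is again a greedy tree. $\square$

## 7 Directions for Future Research

1. **Other classes.** Lemma 3 needs only that each difference $D$ in Lemma 4 has constant sign. It therefore holds for all monotone functions with this property, known as 2-monotonic functions. Is there a natural class containing these and the read-once DNF on which all greedy trees are optimal? By [2], it cannot contain all monotone functions.
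2. **Fewer examples.** We have not optimized the factor $2^{9h}$. What is the right exponent for each impurity function?

## A Proof of Lemma 7

Hoeffding's inequality [8] states that the frequency of an event in $M$ independent trials differs from its probability by more than $\alpha$ with probability at most $2e^{-2M\alpha^2}$.

The admissible subcubes and their halves number at most $K=3^h(2n+1)$. Put
$$L=\ln(4K/\delta)=O\bigl((h+1)\ln\tfrac n\delta\bigr),\qquad \alpha=\sqrt{L/M}.$$
By a union bound, with probability at least $1-\delta$, for each such subcube $c$ the events "$x\in c$" and "$x\in c$ and the label is 1" have frequencies within $\alpha$ of their probabilities. Assume that this happens.

Fix a small absolute constant $0<\varepsilon<1/16$. For $C$ large enough, the hypothesis on $M$ gives
$$\alpha\le\varepsilon\gamma^42^{-4h},\qquad 2^h\alpha\le\varepsilon\tau,\qquad\tau\le\gamma2^{-h}.$$
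Indeed, these inequalities ask that $M$ be at least $\varepsilon^{-2}\gamma^{-8}2^{8h}L$, $\varepsilon^{-4}2^{4h}L^2$ and $\gamma^{-4}2^{4h}$, respectively.

*Part 1.* Let $s$ be admissible and fix $d\le h$ variables. Then $s$ and its halves have probability at least $2^{-d-1}\ge2\alpha$, so they contain examples. If $0\le A\le B$ are each estimated within $\alpha\le B/2$, then $A/B$ is estimated within $4\alpha/B$. Hence every $\hat q$ and $\hat w_b$ used at $s$ has error at most $2^{d+3}\alpha\le8\varepsilon\tau<\tau/2$.

*Part 2.* Each of the three impurity functions satisfies
$$0\le\phi\le1,\qquad|\phi(u)-\phi(v)|=O\bigl(\sqrt{|u-v|}\bigr),\qquad\phi''\le-4\ \text{ on }(0,1).$$
Put $u_i=\gamma I_{f_s}(i)/2$, and let $\psi=\psi_{q(s)}$ be as in Lemma 6. The label probabilities in the two halves along $x_i$ are $q(s)\pm u_i$. So the first two properties of $\phi$ give
$$|\widehat{PG}(s,x_i)-\psi(u_i)|=O\bigl(\sqrt{2^d\alpha}\bigr)=O\bigl(\sqrt\varepsilon\,\gamma^2\,2^{d/2-2h}\bigr).\tag{2}$$

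The function $f_s$ has at most $h-d$ relevant variables, so its influences are multiples of $2^{1+d-h}$. Thus $I_{f_s}(i)>I_{f_s}(j)$ implies $u_i-u_j\ge\gamma2^{d-h}$. Since $\psi'(0)=0$ and $\psi''\ge4$,
$$\psi(u_i)-\psi(u_j)\ge2(u_i^2-u_j^2)\ge2(u_i-u_j)^2\ge2\gamma^2\,2^{2d-2h}.$$
For $\varepsilon$ small enough this exceeds twice the error in (2), which proves part 2. $\square$
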